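# A Short Proof of Asymptotic Normality for the Partially Polynomial Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of Yu's limit theorem for the partially polynomial estimator (PPE) in the sharp regression discontinuity design. All three cases are covered under the original conditions: random sampling, a symmetric Lipschitz kernel with compact support, local smoothness, and bounded conditional moments of order $2+\zeta$. The two logarithmic restrictions on the bandwidth are weakened to $nh\to\infty$. The proof rests on one elementary inequality for the rescaled design points, and needs no U-statistics, exponential inequalities or linearization of random matrices. One constant in the manuscript version of the theorem needs a correction: for a kernel supported on $[-M,M]$, the variance integrals extend to $\pm2M$. We also show that the bias constants in the two smooth cases are zero.

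## 1 Introduction

In the sharp regression discontinuity (RD) design, a treatment is assigned when a covariate $x$ reaches a known cutoff $\pi$. Under the continuity conditions of Hahn et al. (2001), the average effect at the cutoff is the jump
$$\alpha=E[y\mid x=\pi+]-E[y\mid x=\pi-].$$
Porter (2003) estimates $\alpha$ by adapting the partially linear estimator of Robinson (1988). Yu (2016) adds the jumps of the first $q$ derivatives to the parametric part. He calls the result the partially polynomial estimator (PPE) and derives its limit distribution. Our references to his theorem, formulas and proof are to the manuscript version, which treats the PPE alone. We have not compared them with the journal text.

Yu's proof is the only one we know. It linearizes the local polynomial fits and bounds the quadratic remainders by uniform convergence rates. It then removes six cross terms by U- and V-statistic projections, uses another projection for the variance, and evaluates a separate bias integral in each case.

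These steps can be avoided. Given the covariates, the PPE is linear in the responses. If the smoother is transposed so that it never acts on the errors, everything left to approximate is an integral against the empirical measure of the points $(x_i-\pi)/h$. One integration by parts controls all such integrals at once (Lemma 1). The bias then follows from a Taylor expansion at $\pi$, and normality from Lyapunov's theorem. Since no uniform bound on smoothed errors is required, the logarithmic bandwidth conditions disappear.

The ingredients have precedents. The closed form of the PPE and its localization near $\pi$ are Yu's; see also Swartzentruber and Kaizar (2025) for $q=0$. Speckman (1988) studies partially linear models through the smoother matrix, and Eubank and Speckman (1994) apply such estimators to jumps. Conditioning on the design and passing to an equivalent kernel are standard for a single local polynomial fit (Ruppert and Wand, 1994; Calonico et al., 2014; Armstrong and Kolesár, 2018). Lemma 1 uses the argument behind Koksma's inequality (Kuipers and Niederreiter, 1974). Lemma 3 is a uniform version of the even-order bias calculation of Ruppert and Wand. Our contribution is to reduce the whole theorem to these devices. None of these works is invoked in the proof.

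Section 2 defines the estimator and states the theorem. Section 3 examines its constants, and Section 4 concludes. Appendix A proves the theorem from four lemmas, which are proved in Appendix B.

We close this section with notation for local polynomial fitting. Let $k$ be a symmetric kernel vanishing outside $[-M,M]$, $h$ the bandwidth, $f$ the density of $x$, and $e_1$ the first unit vector. Put $I=[-2M,2M]$, $\ell(u)=(1,u,\dots,u^p)'$ and $u_i=(x_i-\pi)/h$. Define the measure $\lambda_n$ by
$$\int g\,d\lambda_n=\frac1{nhf(\pi)}\sum_{i=1}^n g(u_i).$$
The fit of order $p$ at $\pi+hw$ to the values $g(u_i)$ is $a_0$, where $a=(a_0,\dots,a_p)'$ solves
$$S_n(w)\,a=\int \ell(v-w)k(v-w)g(v)\,d\lambda_n(v),\qquad S_n(w)=\int \ell(v-w)\ell(v-w)'k(v-w)\,d\lambda_n(v).\tag{1}$$
When $S_n(w)$ is invertible, the residual $g(w)-a_0$ is
$$A_ng(w)=g(w)-\int K_n(w,v)g(v)\,d\lambda_n(v),\qquad K_n(w,v)=e_1'S_n(w)^{-1}\ell(v-w)k(v-w).$$
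A polynomial of degree at most $p$ is its own fit, so $A_n$ annihilates it. Operators act on vectors entry by entry. For random quantities, $\to$ means convergence in probability.

## 2 Partially Polynomial Estimation

We first write the estimation error in an exact form, then introduce the limit of $A_n$, and finally state the theorem.

### 2.1 The Estimator and Its Error

Let $(x_i,y_i)$, $i=1,\dots,n$, be i.i.d., and fix integers $p\ge q\ge0$. With $z(u)=1(u\ge0)(1,u,\dots,u^q)'$, write
$$y=m(x)+z(x-\pi)'\theta+\varepsilon,\qquad E[\varepsilon\mid x]=0,\qquad\theta=(\alpha,\beta_1,\dots,\beta_q)'.$$
Here $\nu!\,\beta_\nu$ is the jump at $\pi$ of the $\nu$th derivative of $E[y\mid x]$. Thus the one-sided derivatives of $m$ at $\pi$ agree up to order $q$.

The $u_i$ are almost surely distinct, so we may regard $y$ and $\varepsilon$ as functions on these points. Then $y=m_h+z'H\theta+\varepsilon$, where $m_h(u)=m(\pi+hu)$ and $H=\operatorname{diag}(1,h,\dots,h^q)$. The PPE is $\hat\alpha=e_1'\hat\theta$, where $\hat\theta$ minimizes over $t$ the sum of squared residuals
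$$\sum_i\big[A_n(y-z'Ht)(u_i)\big]^2 .$$
Terms whose local fit is undefined are omitted.

If $|u_i|>M$, the smoothing window lies on one side of the cutoff. There $z$ is a polynomial of degree at most $p$, so the $i$th term does not depend on $t$. Accordingly, let $r_n=A_nz$ on $[-M,M]$ and $r_n=0$ elsewhere. Least squares gives
$$H(\hat\theta-\theta)=\hat N^{-1}\int r_n\,A_n(m_h+\varepsilon)\,d\lambda_n,\qquad \hat N=\int r_nr_n'\,d\lambda_n .$$
The proof will show that all inverses involved exist with probability tending to one.

For $g$ vanishing outside $[-M,M]$, define the transpose of $A_n$ by
$$A_n^*g(v)=g(v)-\int_{[-M,M]}K_n(w,v)g(w)\,d\lambda_n(w).$$
This function vanishes outside $I$. Interchanging two finite sums yields
$$\sqrt{nh}\,(\hat\alpha-\alpha)=e_1'\hat N^{-1}(b_n+U_n),\tag{2}$$
where
$$b_n=\sqrt{nh}\int r_n\,A_nm_h\,d\lambda_n,\qquad U_n=\frac1{f(\pi)\sqrt{nh}}\sum_{i=1}^n(A_n^*r_n)(u_i)\,\varepsilon_i .$$

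### 2.2 Connection with a Convolution Operator

Let $\Gamma=\int\ell\ell'k$, which is assumed invertible, as in Yu. The equivalent kernel and its moments are
$$K^*(u)=e_1'\Gamma^{-1}\ell(u)k(u),\qquad \mu_j=\int u^jK^*(u)\,du .$$
Since $\int K^*\ell'=e_1'$, we have $\mu_0=1$ and $\mu_1=\dots=\mu_p=0$. By the symmetry of $k$, the $(i,j)$ entry of $\Gamma$, and hence of $\Gamma^{-1}$, vanishes when $i+j$ is odd. So $K^*$ is even, and $\mu_{p+1}=0$ for even $p$.

The limit of both $A_n$ and $A_n^*$ will be
$$Ag(w)=g(w)-\int K^*(v-w)g(v)\,dv .$$
By the binomial theorem, $A$ annihilates polynomials of degree at most $p$, and
$$A[u^{p+1}]=-\mu_{p+1},\qquad\text{and, for even }p,\quad A[u^{p+2}]=-\mu_{p+2}.\tag{3}$$

Put $r=Az$. Then $r$ vanishes outside $[-M,M]$, and $Ar$ vanishes outside $I$. On $[-M,M]$ the $i$th entry of $r$ is
$$w^{i-1}1(w\ge0)-\int_{-w}^MK^*(u)(w+u)^{i-1}du,$$
which is Yu's $K_p^*(\bar\delta_{i-1}(w\pm))$. With $g_+(u)=u^{q+1}1(u\ge0)$ and $g_-(u)=u^{q+1}1(u<0)$, define
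$$N_p=\int rr',\qquad Q_p=\int r,\qquad Q_{pq}^\pm=-\int r\,Ag_\pm,$$
$$\Omega_p^+=\int_0^{2M}(Ar)(Ar)',\qquad \Omega_p^-=\int_{-2M}^0(Ar)(Ar)' .$$
These are Yu's constants, except that his integrals for $\Omega_p^\pm$ stop at $\pm M$. Section 3.1 shows that this change is necessary.

Call a function *regular* if it is Lipschitz on $[-T,0)$ and on $[0,T]$ for every $T>0$. Sums and products of regular functions are regular. If $k$ is Lipschitz, convolution with $K^*$ makes any locally bounded function locally Lipschitz, so $A$ preserves regularity. In particular $z$, $r$, $Ar$, $g_\pm$ and $Ag_\pm$ are regular.

### 2.3 Asymptotic Theory

The first four assumptions are Yu's.

**Assumption K.** The kernel $k$ is symmetric and Lipschitz, vanishes outside $[-M,M]$, and integrates to one. The matrix $\Gamma$ is invertible.

**Assumption F.** On a compact interval $\mathcal N$ with $\pi$ in its interior, $f$ is positive and has $l_f$ continuous derivatives.

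**Assumption M.** (a) The function $m$ has $l_m$ continuous derivatives on $\mathcal N\setminus\{\pi\}$. At $\pi$ it is continuous and has finite one-sided derivatives up to order $l_m$. (b) In addition, the derivatives from the two sides agree up to order $l_m$.

**Assumption E.** (a) The variance $\sigma^2(x)=E[\varepsilon^2\mid x]$ is continuous on $\mathcal N\setminus\{\pi\}$ and has one-sided limits at $\pi$. (b) There is $\zeta>0$ such that $E[|\varepsilon|^{2+\zeta}\mid x]$ is bounded on $\mathcal N$.

**Assumption B.** $nh\to\infty$, and one of the following holds with a finite limit:

(a) $\sqrt{nh}\,h^{q+1}\to C_a$; (b1) $\sqrt{nh}\,h^{p+1}\to C_{b1}$; (b2) $\sqrt{nh}\,h^{p+2}\to C_{b2}$.

Each version of Assumption B forces $h\to0$. Where we ask for $nh\to\infty$, Yu asks for $n^{\zeta/(2+\zeta)}h/\ln n\to\infty$ and $\sqrt{nh}/\ln n\to\infty$. He also takes $q\ge1$.

**Theorem 1.** *Let $p\ge q\ge0$, and let Assumptions K and E hold. Then $N_p$ is positive definite. Put*
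$$V=e_1'N_p^{-1}\big[\sigma^2(\pi+)\Omega_p^++\sigma^2(\pi-)\Omega_p^-\big]N_p^{-1}e_1 .$$

*(a) Under F with $l_f\ge0$, M(a) with $l_m\ge q+1$, and B(a),*
$$\sqrt{nh}(\hat\alpha-\alpha)\xrightarrow{d}N\!\left(-C_aB_a,\frac V{f(\pi)}\right),\qquad B_a=e_1'N_p^{-1}\,\frac{m^{(q+1)}(\pi+)Q_{pq}^++m^{(q+1)}(\pi-)Q_{pq}^-}{(q+1)!}.$$

*(b1) For odd $p$, under F with $l_f\ge0$, M(b) with $l_m\ge p+1$, and B(b1),*
$$\sqrt{nh}(\hat\alpha-\alpha)\xrightarrow{d}N\!\left(-C_{b1}B_{b1},\frac V{f(\pi)}\right),\qquad B_{b1}=\mu_{p+1}\frac{m^{(p+1)}(\pi)}{(p+1)!}\,e_1'N_p^{-1}Q_p .$$

*(b2) For even $p$, under F with $l_f\ge1$, M(b) with $l_m\ge p+2$, and B(b2),*
$$\sqrt{nh}(\hat\alpha-\alpha)\xrightarrow{d}N\!\left(-C_{b2}B_{b2},\frac V{f(\pi)}\right),\qquad B_{b2}=\mu_{p+2}\left[\frac{m^{(p+1)}(\pi)f'(\pi)}{(p+1)!\,f(\pi)}+\frac{m^{(p+2)}(\pi)}{(p+2)!}\right]e_1'N_p^{-1}Q_p .$$

## 3 Discussions

This section is not needed for the proof of Theorem 1. Put $\rho=e_1'N_p^{-1}r$ and $\psi=A\rho$, so that
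$$V=\sigma^2(\pi+)\int_0^{2M}\psi^2+\sigma^2(\pi-)\int_{-2M}^0\psi^2 .$$

### 3.1 The Range of the Variance Integrals

The PPE uses the residuals within $Mh$ of the cutoff, and these involve responses within $2Mh$ of it. Assumption K allows $M$ to be any bound on the support of $k$. If $M$ is at least twice the radius of that support, then $Ar$ vanishes outside $[-M,M]$, and Theorem 1 gives Yu's formulas exactly as printed.

Suppose instead that $k>0$ on $(-M,M)$, as for the Epanechnikov kernel with $M=1$, and that $\sigma^2(\pi+)>0$. Then stopping the integrals at $\pm M$ strictly understates the variance.

To see this, let $P(u)=e_1'N_p^{-1}(1,u,\dots,u^q)'$, a nonzero polynomial. Since $AP=0$,
$$\rho(w)=\int_{w-M}^0K^*(v-w)P(v)\,dv\quad(0<w<M),$$
and since $\rho$ vanishes beyond $M$,
$$\psi(w)=-\int_{w-M}^MK^*(v-w)\rho(v)\,dv\quad(M<w<2M).$$
For small $\delta>0$, $P$ has no zero in $(-\delta,0)$ and $K^*$ has no zero in $(-M,-M+\delta)$. By the first formula, $\rho$ has a constant nonzero sign on $(M-\delta,M)$. By the second, $\psi\ne0$ on $(2M-\delta,2M)$. Hence $\int_M^{2M}\psi^2>0$.

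### 3.2 Symmetry and the Bias Constants

Yu observes that symmetry cancels the leading bias when $q=0$, and regards this as special to that case. For $\hat\alpha$, the cancellation goes further.

**Proposition 1.** *Under Assumption K, $e_1'N_p^{-1}Q_p=0$ for all $p\ge q\ge0$, and $e_1'N_p^{-1}Q_{pq}^\pm=0$ when $q$ is even. Thus, in Theorem 1, $B_{b1}=B_{b2}=0$, and $B_a=0$ for even $q$.*

**Proof.** For $j\le q$, $A$ annihilates $u^j$, so $A[u^j1(u\ge0)]=\frac12A[u^j\operatorname{sgn}u]$ away from $0$. As $A$ preserves parity, the entries of $r$ are alternately odd and even, starting with odd. The $(i,j)$ entries of $N_p$ and $N_p^{-1}$ therefore vanish when $i+j$ is odd. It follows that $\rho$ and $\psi$ are odd, and $e_1'N_p^{-1}Q_p=\int\rho=0$.

By Fubini's theorem, $e_1'N_p^{-1}Q_{pq}^\pm=-\int\psi g_\pm$. For even $q$ these two numbers are equal, because $\psi$ is odd. Their sum is $-\int\rho\,A[u^{q+1}]$, which is zero because $A[u^{q+1}]$ is constant. ∎

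## 4 Conclusion

After rescaling, the local polynomial residual operator and its transpose converge to the same convolution operator. This fact, with one second-order calculation for even $p$, gives all three cases of Yu's theorem under Assumptions K, F, M, E and B. The operator form of the constants also shows the correct range of the variance integrals and the cancellations in the bias.

## Appendix A: Proof of Theorem 1

By Lemma 2(i), with probability tending to one $S_n(w)$ is invertible for all $|w|\le M$. This event depends only on the $x_i$; off it, set $K_n$ and $r_n$ to zero. Lemma 2(ii) applied to $z$, followed by Lemma 2(iii) applied to $r_n$, gives
$$\sup|r_n-r|\to0,\qquad \sup|A_n^*r_n-Ar|\to0 .\tag{4}$$
We now treat the numerator $b_n+U_n$ and the denominator $\hat N$ of (2).

### Numerator

**Step 1: the variance.** Write
$$U_n=\sum_{i=1}^n\xi_{ni}+R_n,\qquad \xi_{ni}=\frac{(Ar)(u_i)\,\varepsilon_i}{f(\pi)\sqrt{nh}} .$$
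Given the $x_i$, the errors are independent and centered. By (4) and Lemma 1(i),
$$E\big[|R_n|^2\mid x_1,\dots,x_n\big]\le\frac{\sup_{\mathcal N}\sigma^2}{f(\pi)}\,\lambda_n(I)\,\sup|A_n^*r_n-Ar|^2\to0 .$$
The conditional Chebyshev inequality and bounded convergence give $R_n\to0$.

For each $n$, the $\xi_{ni}$ are i.i.d. and centered. Since $Ar$ is bounded and vanishes outside $I$, Assumptions E and F give $nE|\xi_{n1}|^{2+\zeta}=O((nh)^{-\zeta/2})\to0$ and
$$nE[\xi_{n1}\xi_{n1}']=\int_I(Ar)(u)(Ar)(u)'\,\frac{\sigma^2(\pi+hu)f(\pi+hu)}{f(\pi)^2}\,du\to\Sigma:=\frac{\sigma^2(\pi+)\Omega_p^++\sigma^2(\pi-)\Omega_p^-}{f(\pi)} .$$
Apply Lyapunov's theorem to each linear combination, or Chebyshev's inequality if its limiting variance is zero. This gives $U_n\xrightarrow{d}N(0,\Sigma)$.

**Step 2: the bias.** In each case we find a regular function $b$ such that $\sqrt{nh}\,A_nm_h\to b$ uniformly on $[-M,M]$. Then (4) and Lemma 1(ii) give $b_n\to\int rb$.

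We use Taylor's theorem at $\pi$, from each side. Below, $o(1)$ is uniform on $I$, and $T_h$ is a polynomial of degree at most $p$, so that $A_nT_h=0$. Write $c_\pm=m^{(q+1)}(\pi\pm)/(q+1)!$ and $c_j=m^{(j)}(\pi)/j!$.

*Case (a).* The one-sided derivatives agree up to order $q\le p$, so
$$m_h=T_h+h^{q+1}\{c_+g_++c_-g_-+o(1)\}.$$
Lemma 2(ii) gives $b=C_a(c_+Ag_++c_-Ag_-)$. Hence $\int rb=-C_a(c_+Q_{pq}^++c_-Q_{pq}^-)$.

*Case (b1).* Here
$$m_h=T_h+h^{p+1}\{c_{p+1}u^{p+1}+o(1)\}.$$
Lemma 2(ii) and (3) give the constant $b=-C_{b1}\mu_{p+1}c_{p+1}$, and $\int rb=bQ_p$.

*Case (b2).* Here
$$m_h=T_h+h^{p+1}c_{p+1}u^{p+1}+h^{p+2}\{c_{p+2}u^{p+2}+o(1)\}.$$
With $\kappa=f'(\pi)/f(\pi)$, Lemma 3 gives, uniformly on $[-M,M]$,
$$\sqrt{nh}\,h^{p+1}A_n[u^{p+1}]=-\sqrt{nh}\,h^{p+2}\{\kappa\mu_{p+2}+o_p(1)\}+O_p(h^{p+1})\to-C_{b2}\kappa\mu_{p+2}.$$
Lemma 2(ii) and (3) handle the last term of $m_h$. So $b=-C_{b2}\mu_{p+2}(\kappa c_{p+1}+c_{p+2})$, and again $\int rb=bQ_p$.

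### Denominator

By (4) and Lemma 1(ii), $\hat N\to N_p$, which is positive definite by Lemma 4. Thus (2) holds with probability tending to one, and Slutsky's theorem gives
$$\sqrt{nh}(\hat\alpha-\alpha)\xrightarrow{d}N\Big(e_1'N_p^{-1}\!\int rb,\ \ e_1'N_p^{-1}\Sigma N_p^{-1}e_1\Big).$$
The variance is $V/f(\pi)$. By Step 2, the mean is $-C_aB_a$, $-C_{b1}B_{b1}$ or $-C_{b2}B_{b2}$, respectively. ∎

## Appendix B: Lemmas

Throughout, Assumption K holds, Assumption F holds with $l_f\ge0$, $h\to0$ and $nh\to\infty$. Let $\mathcal L$ be the class of regular functions that vanish outside $I$. For $\phi\in\mathcal L$, let $L(\phi)$ be the larger of its Lipschitz constants on the two half-lines. Note that $\phi(\pm2M)=0$, so $|\phi|\le2M\,L(\phi)$.

**Lemma 1.** *(i) We have $\lambda_n(I)=O_p(1)$. There are random variables $\Delta_n=O_p((nh)^{-1/2})$ such that, simultaneously for all $\phi\in\mathcal L$,*
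$$\left|\int\phi\,d\lambda_n-\int\phi(u)\frac{f(\pi+hu)}{f(\pi)}\,du\right|\le L(\phi)\,\Delta_n .$$

*(ii) Let $\{\phi_w\}\subset\mathcal L$ be a nonrandom family with $\sup_wL(\phi_w)<\infty$. Let $\phi_{n,w}$ be random functions that vanish outside $I$ and satisfy $\sup_{w,u}|\phi_{n,w}(u)-\phi_w(u)|\to0$. Then $\int\phi_{n,w}\,d\lambda_n\to\int\phi_w(u)\,du$ uniformly in $w$.*

**Proof.** (i) The measure $\bar\lambda_n=E\lambda_n$ has density $f(\pi+hu)/f(\pi)$, which tends to one uniformly on $I$. Markov's inequality gives $\lambda_n(I)=O_p(1)$.

Let $J_t=[0,t]$ for $t\ge0$ and $J_t=[t,0)$ for $t<0$. Integrating the almost everywhere derivative $\dot\phi$ inward from $\pm2M$ gives
$$\phi(u)=-\int_I\operatorname{sgn}(t)\,\dot\phi(t)\,1(u\in J_t)\,dt .$$
Integrate this identity against $\lambda_n-\bar\lambda_n$. The inequality follows, with
$$\Delta_n=\int_I|\lambda_n(J_t)-\bar\lambda_n(J_t)|\,dt .$$
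The count $nhf(\pi)\lambda_n(J_t)$ is binomial, so its variance is at most its mean. Therefore
$$E\Delta_n\le4M\left(\frac{\bar\lambda_n(I)}{nhf(\pi)}\right)^{1/2}=O\big((nh)^{-1/2}\big).$$

(ii) Replacing $\phi_{n,w}$ by $\phi_w$ changes the integral by at most $o_p(1)\lambda_n(I)$, uniformly in $w$. Now use (i) and the uniform convergence of the density of $\bar\lambda_n$. ∎

**Lemma 2.** *(i) $S_n(w)\to\Gamma$ uniformly for $|w|\le M$.*

*(ii) If $g$ is regular and nonrandom, and $g_n\to g$ uniformly on $I$, then $A_ng_n\to Ag$ uniformly on $[-M,M]$.*

*(iii) If, in addition, $g_n$ and $g$ vanish outside $[-M,M]$, then $A_n^*g_n\to Ag$ uniformly on $\mathbb R$.*

**Proof.** For $|w|\le M$, the entries of $v\mapsto\ell(v-w)\ell(v-w)'k(v-w)$ lie in $\mathcal L$ and have a common Lipschitz constant. So Lemma 1(ii) gives (i). Since $\Gamma$ is invertible, it follows that
$$\sup_{|w|\le M,\ v\in\mathbb R}|K_n(w,v)-K^*(v-w)|\to0 .$$
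For (ii), apply Lemma 1(ii) to the functions $v\mapsto K_n(w,v)g_n(v)$, whose limits are $v\mapsto K^*(v-w)g(v)$. For (iii), apply it to $w\mapsto K_n(w,v)g_n(w)$, whose limits are $w\mapsto K^*(v-w)g(w)$, and recall that $K^*$ is even. ∎

**Lemma 3.** *Let $p$ be even and $l_f\ge1$, and put $\kappa=f'(\pi)/f(\pi)$. Then, uniformly for $|w|\le M$,*
$$A_n[u^{p+1}](w)=-h\kappa\mu_{p+2}+o_p(h)+O_p\big((nh)^{-1/2}\big).$$

**Proof.** Let $\eta_n$ denote any term that is $o_p(h)+O_p((nh)^{-1/2})$ uniformly for $|w|\le M$. Let $a$ solve (1) for $g(v)=(v-w)^{p+1}$. This $g$ vanishes at $w$ and differs from $v^{p+1}$ by a polynomial of degree at most $p$. Hence $A_n[u^{p+1}](w)=-a_0$. Also $a=O_p(1)$ uniformly, by Lemmas 1(i) and 2(i).

Multiplying (1) by $e_1'\Gamma^{-1}$ gives
$$\sum_{j=0}^pt_ja_j=t_{p+1},\qquad t_j=\int K^*(v-w)(v-w)^j\,d\lambda_n(v).$$
On $I$ we have $f(\pi+hv)/f(\pi)=1+h\kappa v+o(h)$ uniformly. So Lemma 1(i) yields
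$$t_j=(1+h\kappa w)\mu_j+h\kappa\mu_{j+1}+\eta_n .$$
Recall that $\mu_0=1$ and $\mu_1=\dots=\mu_{p+1}=0$. Thus $t_0\to1$ uniformly, $t_j=\eta_n$ for $1\le j\le p$, and $t_{p+1}=h\kappa\mu_{p+2}+\eta_n$. Therefore $a_0=h\kappa\mu_{p+2}+\eta_n$. ∎

**Lemma 4.** *$N_p$ is positive definite.*

**Proof.** Suppose $c'N_pc=0$. The regular function $c'r$ then vanishes identically, so $\phi=c'z$ equals its own convolution with $K^*$. Convolution with a compactly supported Lipschitz function maps locally bounded functions to continuous ones, and $C^j$ to $C^{j+1}$. Hence $\phi$ is infinitely differentiable. It vanishes on $(-\infty,0)$, so all its derivatives at $0$ vanish. On $[0,\infty)$ it is the polynomial with coefficient vector $c$, so $c=0$. ∎
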